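\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathtools,enumerate,booktabs,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Po}{\mathbb{P}_0}
\newcommand{\Pon}{\mathbb{P}^n_0}
\newcommand{\Pb}{\bar{\mathbb{P}}}
\newcommand{\Pnh}{\hat{\mathbb{P}}_n}
\newcommand{\xb}{\bar{\bm x}}
\newcommand{\xs}{\bm x^*}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{B_{\epsilon}(\Pb)}
\newcommand{\defeq}{\coloneqq}
\newcommand{\stp}{\hfill $\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Shorter Proof That Distributional Robustness Bounds Generalization Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Wang showed that the absolute robustness measure of a learning problem controls two generalization error gaps: that of the nominal model and that of its distributionally robust counterpart. This paper shortens their proof.
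First, we prove the whole theorem with a single two-step estimate, and we obtain both bounds for every feasible point of the robust model, optimal or not.
Second, we show that both bounds are sharp and that the theorem contains the triangle inequality of the real line as a special case.
Third, we treat the companion theorem for the relative robustness measure. Its first bound needs no Lipschitz assumption when the nominal solution is unique. Its second bound is false as stated, and we correct it.
The original proof is already elementary, so the simplification is modest: it removes steps and hypotheses but keeps the underlying idea.
\end{abstract}

\section{Introduction}
\subsection{Background}
In statistical learning one seeks a decision $\bm x \in \X \subseteq \R^l$ with a small expected cost, that is, a solution of
\begin{equation}\label{eq:true}
    \min_{\bm x \in \X} M(\bm x, \Po), \qquad M(\bm x, \P) \defeq \E_{\P} h(\bm x, \xi).
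\end{equation}
Here $h: \X \times \Xi \to \R$ is the cost, and the datum $\xi \in \Xi \subseteq \R^m$ has law $\Po$. A learner who does not know $\Po$ replaces it with a surrogate $\Pb$, such as the empirical distribution $\Pnh$ of $n$ independent samples. This gives the \textbf{nominal model} $\min_{\bm x \in \X} M(\bm x, \Pb)$. We fix a minimizer $\xb$ of it and write $v \defeq M(\xb, \Pb) \in \R$ for its value.

\subsection{Problem Statement}\label{subsec:problem}
Let $\Delta$ be a discrepancy between distributions, and let $\Ball \defeq \{\P \mid \Delta(\P, \Pb) \le \epsilon\}$. Wang and Wang \cite{wang2022} look for a decision whose cost stays near $v$ throughout this ball. Their \textbf{robust model} is
\begin{equation}\label{eq:robust}
    \begin{array}{cl}
       \displaystyle \min_{\bm x \in \X,\; L \in \R}  &  L \\
       \text{s.t.} & |M(\bm x, \P) - v| \le L, \quad \forall \P \in \Ball,
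    \end{array}
\end{equation}
and they call its optimal value the \textbf{absolute robustness measure}.

The result behind the title of their paper is \cite[Thm.~6]{wang2022}. It assumes that $\Po \in \Ball$, that $(\xs, L^*)$ solves \eqref{eq:robust}, that $\P^*$ maximizes $|M(\xs, \P) - v|$ over $\Ball$, and that
\begin{equation}\label{eq:lipschitz}
    |h(\bm x, \xi) - h(\bm y, \xi)| \le L(\xi)\, \|\bm x - \bm y\|, \qquad \forall \bm x, \bm y \in \X,\ \forall \xi \in \Xi.
\end{equation}
It concludes that, $\Pon$-almost surely,
\[
    |M(\xb, \Po) - v| \le \|\xb - \xs\|\, \E_{\Po} L(\xi) + L^*,
    \qquad
    |M(\xs, \Po) - M(\xs, \P^*)| \le 2L^*,
\]
and it records that $|M(\xs, \P^*) - v| = L^*$. Our problem is to prove these three assertions as economically as possible.

\subsection{Literature Review}
The only earlier proof of this theorem known to us is the original one \cite[App.~L]{wang2022}. It inserts an intermediate term into each gap and applies the triangle inequality. For the first gap it then moves an absolute value inside an expectation and applies \eqref{eq:lipschitz}. For the second it uses the equality at $\P^*$.

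The underlying idea is standard in min-max distributionally robust optimization (DRO): an inequality that holds on a whole ambiguity set holds at $\Po$ whenever the set contains $\Po$. It gives, for example, the finite-sample guarantee of Mohajerin Esfahani and Kuhn \cite{esfahani2018}. Zeng and Lam \cite[Secs.~2.1 and 3]{zeng2022} review this argument and adapt it to excess risks. Our proof rests on it too.

Robust satisficing, due to Long, Sim, and Zhou \cite{long2023}, replaces the ball with a tolerance proportional to $\Delta(\P, \Pb)$. Li, Xu, and Zhan \cite{li2024} derive confidence intervals and generalization bounds for that model. They also evaluate its constraint at the empirical distribution to compare the target with the empirical cost \cite[Sec.~2.1]{li2024}. We borrow this substitution in Subsection~\ref{subsec:relative}.

\subsection{Research Gaps and Motivations}
The theorem is stated for an optimal decision $\xs$ and an extremal distribution $\P^*$. Our first motivation is to see whether the bounds need either of these properties, and what is left of the proof without them. Our second motivation is that \cite{wang2022} carries out its computation four times: for the absolute and the relative measure, each almost surely and in expectation. One estimate should serve for all four.

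\subsection{Contributions}
The paper contributes the following.
\begin{enumerate}[1)]
    \item We prove \cite[Thm.~6]{wang2022} in full, from the definitions, with one displayed estimate. The two bounds use only feasibility; see Theorem~\ref{thm:main}.
    \item We show that the estimate loses nothing; see Proposition~\ref{prop:converse} and Example~\ref{eg:sharp}.
    \item We simplify the first bound of the companion result \cite[Thm.~8]{wang2022}, and we refute and correct the second; see Theorem~\ref{thm:relative} and Example~\ref{eg:counter}.
\end{enumerate}

\subsection{Notations, Preliminaries, and Organization}
Table~\ref{tab:notation} collects the symbols. The functions $h(\bm x, \cdot)$ and $L(\cdot) \ge 0$ are measurable, as is every function of the sample whose expectation or probability is taken. A constraint that bounds $|M(\bm x, \P) - v|$ by a finite number includes the requirement that $h(\bm x, \cdot)$ be $\P$-integrable. An infinite upper bound asserts nothing. No proof below uses a cited result. Section~\ref{sec:main} contains the results and examples, Section~\ref{sec:conclusion} concludes, and the appendices prove the two supplementary statements.

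\begin{table}[!htbp]
    \centering
    \caption{Notations}
    \label{tab:notation}
    \begin{tabular}{ll}
        \toprule
        \textbf{Notation} & \textbf{Description} \\
        \midrule
        $M(\bm x, \P)$ & the expected cost $\E_{\P} h(\bm x, \xi)$ \\
        $\xb$, $v$ & a nominal minimizer and its value $M(\xb, \Pb)$ \\
        $D$ & $\|\xb - \xs\|\, \E_{\Po} L(\xi)$, taken to be $0$ if $\xs = \xb$ \\
        $\Pon$ & the law of the training sample \\
        $\delta_{\xi}$ & the unit mass at $\xi$ \\
        $W_1$ & the order-$1$ Wasserstein distance \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Main Results}\label{sec:main}
The material is arranged in four parts.
\begin{enumerate}[1)]
    \item Subsection~\ref{subsec:absolute} proves the main theorem. It depends on nothing that follows it.
    \item Subsection~\ref{subsec:converse} gives a converse.
    \item Subsection~\ref{subsec:relative} treats the relative robustness measure.
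    \item Subsections~\ref{subsec:comparison} and \ref{subsec:examples} compare the proofs and work out two examples.
\end{enumerate}

\subsection{Generalization Error and the Absolute Robustness Measure}\label{subsec:absolute}
We fix the training sample, so that the next statement is deterministic.

\begin{theorem}[Bounds From a Feasible Point]\label{thm:main}
Let $\Po \in \Ball$, let \eqref{eq:lipschitz} hold, and let $(\xs, L^*)$ be any feasible point of \eqref{eq:robust}. Then
\begin{align}
    |M(\xb, \Po) - v| &\le D + L^*, \label{eq:first}\\
    |M(\xs, \Po) - M(\xs, \P)| &\le 2L^*, \qquad \forall \P \in \Ball. \label{eq:second}
\end{align}
If $(\xs, L^*)$ is optimal and $\P^*$ maximizes $|M(\xs, \P) - v|$ over $\Ball$, then also $|M(\xs, \P^*) - v| = L^*$.
\end{theorem}
\begin{IEEEproof}
Feasibility says that $M(\xs, \cdot)$ maps $\Ball$ into $[v - L^*, v + L^*]$. This interval has length $2L^*$, which gives \eqref{eq:second}. For \eqref{eq:first}, we may assume $D < \infty$. Integrating $\pm h(\xb, \xi) \le \pm h(\xs, \xi) + L(\xi)\|\xb - \xs\|$ against $\Po$ gives, for either sign,
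\begin{equation}\label{eq:estimate}
    \pm\big[M(\xb, \Po) - v\big] \;\le\; \pm\big[M(\xs, \Po) - v\big] + D \;\le\; L^* + D.
\end{equation}
Finally, an optimal $L^*$ is the least upper bound of $|M(\xs, \cdot) - v|$ on $\Ball$, and hence its value at $\P^*$.
\end{IEEEproof}

Theorem~\ref{thm:main} applies to every sample for which $\Po \in \Ball$. With $(\xs, L^*)$ optimal and $\P = \P^*$, it is therefore exactly the almost-sure statement of Subsection~\ref{subsec:problem}. If the ball contains $\Po$ only with probability at least $1 - \eta$, the bounds hold with at least that probability. The expected version, \cite[Cor.~3]{wang2022}, needs no new estimate.

\begin{corollary}[Expected Gaps]\label{cor:expected}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold and that $\P^* \in \Ball$, $\Pon$-almost surely. Then
\[
    \E_{\Pon}|M(\xb, \Po) - v| \le \E_{\Po^{n+1}}\big[L(\xi)\|\xb - \xs\|\big] + \E_{\Pon}L^*,
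    \qquad
    \E_{\Pon}|M(\xs, \Po) - M(\xs, \P^*)| \le 2\E_{\Pon}L^*,
\]
where $\xi$ is independent of the training sample.
\end{corollary}
\begin{IEEEproof}
Integrate \eqref{eq:first} and \eqref{eq:second} over the sample, and rewrite $\E_{\Pon} D$ by Tonelli's theorem.
\end{IEEEproof}

\begin{remark}[What the Proof Uses]
Bound \eqref{eq:second} does not use \eqref{eq:lipschitz}, and bound \eqref{eq:first} uses it only for the pair $(\xb, \xs)$. Under the one-sided constraint $M(\xs, \P) - v \le L^*$, the upper sign in \eqref{eq:estimate} gives $M(\xb, \Po) - v \le D + L^*$. Since feasibility suffices, $\xs$ may be the output of any method, including a Bayesian, regularized, or min-max one. One then takes $L^* \defeq \sup_{\P \in \Ball} |M(\xs, \P) - v|$, provided that it is finite. \stp
\end{remark}

\subsection{A Converse}\label{subsec:converse}
The proof passes through three relations between real numbers:
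\begin{equation}\label{eq:relations}
    |b| \le L^*, \qquad |a - b| \le D, \qquad |c| = L^*,
\end{equation}
where
\begin{equation}\label{eq:abc}
    a = M(\xb, \Po) - v, \qquad b = M(\xs, \Po) - v, \qquad c = M(\xs, \P^*) - v.
\end{equation}
One might hope that the optimality of $\xb$ and $\xs$ supplies a further relation, and with it a shortcut. The next proposition shows that, for $L^* > 0$, there is none.

\begin{proposition}[No Further Relations]\label{prop:converse}
Let the real numbers $a$, $b$, $c$, $D$, and $L^* > 0$ satisfy \eqref{eq:relations}. Then some problem satisfying all hypotheses of Subsection~\ref{subsec:problem}, with unique $\xb$ and $\xs$, has these values of $D$ and $L^*$ and satisfies \eqref{eq:abc}.
\end{proposition}
\begin{IEEEproof}
Appendix~\ref{append:converse} constructs such a problem with two decisions and three data points.
\end{IEEEproof}

\begin{remark}\label{rem:triangle}
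Given real numbers $s \ne 0$ and $t$, take $a = s + t$, $b = c = s$, $D = |t|$, and $L^* = |s|$. Then \eqref{eq:first} reads $|s + t| \le |s| + |t|$. Every proof of the theorem is thus also a proof of the triangle inequality on $\R$. Estimate \eqref{eq:estimate} is the usual proof of that inequality, $\pm(s + t) \le \pm s + |t| \le |s| + |t|$, with one integration added. \stp
\end{remark}

\subsection{Generalization Error and the Relative Robustness Measure}\label{subsec:relative}
The \textbf{relative robustness measure} of \cite{wang2022} is the least $L$ for which some $\bm x \in \X$ satisfies
\begin{equation}\label{eq:relative}
    |M(\bm x, \P) - v| \le L\, \Delta(\P, \Pb) \qquad \text{for all distributions $\P$ on $\Xi$}.
\end{equation}
The tolerance now vanishes at $\Pb$. When the nominal minimizer is unique, this removes the Lipschitz step altogether.

\begin{theorem}[Bounds From the Relative Measure]\label{thm:relative}
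Suppose that $\Delta(\Pb, \Pb) = 0$, that $\Delta(\Po, \Pb) < \infty$, and that $(\xs, L^*)$ satisfies \eqref{eq:relative}.
\begin{enumerate}[1)]
    \item The decision $\xs$ minimizes the nominal model. If that minimizer is unique, then $\xs = \xb$ and
    \[
        |M(\xb, \Po) - v| \le L^* \Delta(\Po, \Pb).
    \]
    \item If \eqref{eq:lipschitz} holds, then $|M(\xb, \Po) - v| \le D + L^* \Delta(\Po, \Pb)$, whether or not the minimizer is unique.
    \item For every $\P$ with $\Delta(\P, \Pb) < \infty$,
    \begin{equation}\label{eq:corrected}
        |M(\xs, \Po) - M(\xs, \P)| \le L^* \big[\Delta(\Po, \Pb) + \Delta(\P, \Pb)\big].
    \end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
One evaluates \eqref{eq:relative} at $\Pb$, $\Po$, and $\P$; the details are in Appendix~\ref{append:relative}.
\end{IEEEproof}

Part 2) is the first bound of \cite[Thm.~8]{wang2022}, and expected versions follow as in Corollary~\ref{cor:expected}. The second bound of that theorem is
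\begin{equation}\label{eq:false}
    |M(\xs, \Po) - M(\xs, \P^*)| \le L^* \Delta(\Po, \P^*),
\end{equation}
where $(\xs, L^*)$ is optimal and $\P^*$ maximizes $|M(\xs, \P) - v| / \Delta(\P, \Pb)$. Its proof in \cite[App.~N]{wang2022} reaches \eqref{eq:corrected} and then applies the triangle inequality for $\Delta$ in the wrong direction. Example~\ref{eg:counter} shows that \eqref{eq:false} can fail, so it should be replaced with \eqref{eq:corrected}. The theorem on the absolute measure is not affected.

\subsection{Comparisons With Existing Literature}\label{subsec:comparison}
The proof of Theorem~\ref{thm:main} differs from that in \cite{wang2022} in three ways.
\begin{enumerate}[1)]
    \item The original has three displays containing six inequalities, and the present one has one display containing two. Keeping the signs makes it unnecessary to insert an intermediate term or to move an absolute value inside an expectation.
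    \item The original derives the bound $2L^*$ from the equality at $\P^*$, which depends on optimality and is stated there without proof. Here $2L^*$ is the length of an interval. The bound therefore holds even when no optimal decision or extremal distribution exists. The equality is proved only because it is part of the statement.
    \item The single estimate \eqref{eq:estimate} replaces the four parallel estimates of the nominal gap in \cite[Apps.~L--O]{wang2022}.
\end{enumerate}
Both proofs evaluate the constraint at $\Po$ and pass from $\xs$ to $\xb$ by Lipschitz continuity. That plan is Wang and Wang's. We claim a shorter execution of it under weaker hypotheses, and not a conceptually different proof.

\subsection{Concrete Examples}\label{subsec:examples}
In both examples, $\Pb = \Pnh$ and $\Delta = W_1$.

\begin{example}[Both Bounds Are Attained]\label{eg:sharp}
Let $\X = [0,1]$, $\Xi = \{0,1\}$, $h(x, \xi) = x + \xi$, $L(\xi) = 1$, $\Po = \frac12(\delta_0 + \delta_1)$, and $\epsilon = \frac12$. On this $\Xi$, the distance $W_1$ is the absolute difference of the means, so $\Po \in B_{\epsilon}(\Pnh)$ for every sample.

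With probability $2^{-n}$ all samples equal $1$. Then $\bar x = 0$, $v = 1$, and the ball consists of the distributions with mean in $[\frac12, 1]$. As $\P$ ranges over the ball, $M(x, \P) - v$ ranges over $[x - \frac12, x]$. Hence $x^* = L^* = D = \frac14$, and $\P^* = \delta_1$ is a maximizer. The two gaps are
\[
    |M(\bar x, \Po) - v| = \big|\tfrac12 - 1\big| = D + L^*,
    \qquad
    |M(x^*, \Po) - M(x^*, \P^*)| = \big|\tfrac34 - \tfrac54\big| = 2L^*.
\]
Both equalities occur with positive probability, so no coefficient in the almost-sure bounds can be lowered. \stp
\end{example}

\begin{example}[Failure of \eqref{eq:false}]\label{eg:counter}
Let $\X$ be a single point and $\Xi = \{0,1,2\}$. Let the cost be $1$, $2$, $0$ at $\xi = 0$, $1$, $2$, respectively, and let $\Po = \frac12(\delta_0 + \delta_2)$. With probability $2^{-n}$ we have $\Pnh = \delta_0$, and then $v = 1$. A distribution $\P$ with masses $(p_0, p_1, p_2)$ satisfies
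\[
    |M(x^*, \P) - v| = |p_1 - p_2| \le p_1 + 2p_2 = W_1(\P, \delta_0),
\]
with equality at $\P = \delta_1$. Thus $L^* = 1$, and $\P^* = \delta_1$ maximizes the ratio. However,
\[
    |M(x^*, \Po) - M(x^*, \P^*)| = \big|\tfrac12 - 2\big| = \tfrac32 \;>\; 1 = L^* W_1(\Po, \P^*).
\]
The right side of the corrected bound \eqref{eq:corrected} equals $2$. \stp
\end{example}

\section{Discussions and Conclusions}\label{sec:conclusion}
The theorem that distributional robustness bounds generalization errors comes down to two facts.
\begin{enumerate}[1)]
    \item The costs of a feasible decision over the ball, including its true cost, lie in an interval of radius $L^*$ about the nominal value.
    \item Passing to the nominal decision moves the true cost by at most $D$.
\end{enumerate}
Optimality makes $L^*$ as small as possible, but the bounds are valid without it. Simplicity has no formal measure here, so we do not assert that the proof is the shortest possible. Proposition~\ref{prop:converse} and Remark~\ref{rem:triangle} indicate why little remains to be removed, and Example~\ref{eg:sharp} shows that better constants require further assumptions.

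\appendices

\section{Proof of Proposition \ref{prop:converse}}\label{append:converse}
\begin{IEEEproof}
Let $\X = \{0,1\}$, $\Xi = \{1,2,3\}$, $\Delta = W_1$, and $\epsilon = 2$, so that the ball contains every distribution on $\Xi$. Take $\Po = \delta_2$ and the fixed surrogate $\Pb = \delta_1$; the surrogate in \cite{wang2022} is allowed to be a prior estimate. Define
\[
    \begin{array}{c|ccc}
        \xi & 1 & 2 & 3 \\ \hline
        h(0, \xi) & 0 & a & 2L^* \\
        h(1, \xi) & L^* & b & c \\
        L(\xi) & L^* & D & 3L^*
    \end{array}
\]
Condition \eqref{eq:lipschitz} holds in each column by \eqref{eq:relations}. Since $h(0,1) = 0 < h(1,1)$, the unique nominal minimizer is $\bar x = 0$, and $v = 0$.

The least feasible $L$ for a decision $x$ is $\max_{\xi} |h(x, \xi)|$. This is at least $2L^*$ for $x = 0$ and equals $L^*$ for $x = 1$. Hence $(1, L^*)$ is the unique solution of \eqref{eq:robust}, and $\P^* = \delta_3$ is a maximizer because $|c| = L^*$. Finally, $|\bar x - x^*|\, \E_{\Po} L(\xi) = L(2) = D$, and the three costs in \eqref{eq:abc} are $h(0,2) = a$, $h(1,2) = b$, and $h(1,3) = c$.
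\end{IEEEproof}

\section{Proof of Theorem \ref{thm:relative}}\label{append:relative}
\begin{IEEEproof}
Evaluating \eqref{eq:relative} at $\Pb$ gives $M(\xs, \Pb) = v$, so $\xs$ is a nominal minimizer. If there is only one, then $\xs = \xb$, and the bound in 1) is \eqref{eq:relative} at $\Po$.

For 2), the first inequality of \eqref{eq:estimate} is unchanged. The second holds with $L^* \Delta(\Po, \Pb)$ in place of $L^*$, by \eqref{eq:relative} at $\Po$.

For 3), the numbers $M(\xs, \Po)$ and $M(\xs, \P)$ lie within $L^* \Delta(\Po, \Pb)$ and $L^* \Delta(\P, \Pb)$ of $v$, respectively. Their distance is at most the sum of these two radii.
\end{IEEEproof}

\end{document}
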